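\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\O{\mathcal{O}}
\def\F{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Short Proofs of the Error Estimates for the Hermite-Galerkin Method in the Scalar Feedback Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feedback particle filter (FPF) needs a gain function, which is determined by an unknown density. In the scalar case, Wang, Sun and Luo approximate the product of the gain and the density in two steps: a kernel density estimator built from $N_p$ particles, and a Hermite-Galerkin method truncated at degree $M$. This paper gives short, self-contained proofs of their two error estimates, in stronger forms. First, the kernel error is reduced to three sample means. For i.i.d.\ particles, a density with $s$ derivatives in $L^2$, an $L^2$ observation function, and an $L^2$ kernel with finite $s$-th absolute moment and vanishing moments of orders $1\le j<s$, the expected pointwise error is $\O(\epsilon^s+N_p^{-1/2})$ at every bandwidth $\epsilon$. This contains the known rate $\O(N_p^{-s/(2s+1)})$. Second, the squared $L^2$ truncation error is evaluated by a telescoping sum. For $s\ge1$ it is at most $(M+2)^{1-s}$ times the squared Hermite-Sobolev norm of order $s$ of the function being approximated. This removes the factor $\log M$ from the known bound.
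\end{abstract}

\section{Introduction}\label{sec-1}

Consider the scalar nonlinear filtering problem
\begin{equation*}
\left\{\begin{aligned}
dX_t&=g(X_t)dt+\sigma(X_t)dB_t,\\
dZ_t&=h(X_t)dt+dW_t,
\end{aligned}\right.
\end{equation*}
in which the state $X_t$ is to be estimated from the observation $Z_t$, and $B_t$, $W_t$ are independent standard Wiener processes. The feedback particle filter (FPF) of Yang, Mehta and Meyn \cite{YMM:13} represents the conditional density $p$ of the state by controlled particles
\begin{equation*}
dX_t^i=g(X_t^i)dt+\sigma(X_t^i)dB_t^i+K(X_t^i,t)dZ_t+u(X_t^i,t)dt.
\end{equation*}
Here $u=-\frac12K(h+\hat h)+\frac12KK'$ and $\hat h=\int_\R hp\,dx$. At each fixed time, the gain $K$ is found from the boundary value problem (BVP)
\begin{equation}\label{eqn-BVP}
f'=-(h-\hat h)p,\qquad\lim_{|x|\to\infty}f(x)=0,
\end{equation}
for the auxiliary variable $f=pK$. Since only the particles are available, and not $p$, the gain has to be approximated.

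The constant-gain and Galerkin approximations are described in \cite{YLMM:16}. Taghvaei et al.\ \cite{TM:16,TMM:20} introduced a basis-free kernel method and analyzed its error. For polynomial observations, Wang et al.\ \cite{WML:25,WL:25} replaced $p$ by a Gaussian mixture and solved the resulting equation exactly. You and Luo \cite{YL:26} carried that approach over to multiplicative noise.

The work closest to this paper is that of Wang, Sun and Luo \cite{WSL:26}. They replace $p$ in \eqref{eqn-BVP} by a kernel density estimator, which gives a solution $f_{N_p}$. They then approximate $f_{N_p}$ by a combination $f_{N_p,M}$ of $M+1$ Hermite functions. For a density of regularity $s\ge2$, their main result consists of two estimates:
\begin{enumerate}
\item[1)] (Theorem III.1, \cite{WSL:26}) For i.i.d.\ particles, $h\in L^2(\R)$, a kernel of order $s-1$ and a bandwidth of order $N_p^{-1/(2s+1)}$,
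\begin{equation}\label{eqn-old1}
\E|f(x)-f_{N_p}(x)|\le CN_p^{-\frac s{2s+1}}.
\end{equation}
We read $s$ as an integer here. Fractional $s$ is also treated below, but needs one more vanishing moment than is written in \cite{WSL:26}; see Example \ref{ex-2}.
\item[2)] (Theorem III.2, \cite{WSL:26}) For $M\ge2$, whenever the scheme is defined, and with the norm in \eqref{eqn-norm},
\begin{equation}\label{eqn-old2}
\E\|f_{N_p,M}-f_{N_p}\|_{L^2}^2\le CM^{1-s}\log M\,\E\|f_{N_p}\|_s^2.
\end{equation}
\end{enumerate}
We know of no proofs other than the original ones. That of \eqref{eqn-old1} combines the mean integrated squared error bound of \cite{T:09} with a second-moment extension of an $L^1$-error bound from \cite{DG:85}. That of \eqref{eqn-old2} invokes a projection estimate from \cite{LY:13}, solves a recurrence for the error coefficients by products in two parity cases, and bounds the result by a harmonic sum.

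The contribution of this paper is to replace each of these arguments by a more direct one.
\begin{enumerate}
\item[1)] The value $f_{N_p}(x)$ depends on the estimator only through three integrals, and each of them is a sample mean. One bias-variance computation handles all three, so neither of the two density error bounds is needed. The result (Theorem \ref{thm-1}) holds at every bandwidth, and its constant no longer involves $\int_\R\sqrt p\,dx$.
\item[2)] The error recurrence does not have to be solved, because its square telescopes. This gives \eqref{eqn-old2} for each realization of the particles, with constant one and without the logarithm (Theorem \ref{thm-2}).
\end{enumerate}
As in \cite{WSL:26}, both estimates concern the auxiliary variable at a fixed time.

The scheme and the error recurrence are due to \cite{WSL:26}, and our splitting of $f_{N_p}-f$ is a regrouping of the one used there. It is well known in statistics that integrals of a density estimator can converge faster than the estimator itself; see Goldstein and Messer \cite{GM:92}, Bickel and Ritov \cite{BR:03}, and Gin\'e and Nickl \cite{GN:08}. Lemma \ref{lem-1} is an elementary instance of this fact, with the bias treated by the usual Fourier method \cite{T:09}. The telescoping sum is a coefficient version of the identity $\int v^2dx=-2\int xvv'dx$, familiar from the proof of Heisenberg's inequality \cite{FS:97}. None of the error estimates in these works is assumed below.

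Section \ref{sec-2} fixes the notation and states the only lemma, which is proved in the appendix. Section \ref{sec-3} describes the scheme and proves the two theorems. Section \ref{sec-4} gives two examples on their sharpness, and Section \ref{sec-5} concludes.

\section{Preliminary}\label{sec-2}

Integrals without limits and all $L^r$-norms are taken over $\R$.

\subsection{Generalized Hermite functions and Sobolev space}

Let $H_n$ be the $n$-th Hermite polynomial. The functions $\tilde H_n(x)=(\sqrt\pi\,2^nn!)^{-1/2}e^{-x^2/2}H_n(x)$, $n\ge0$, are an orthonormal basis of $L^2(\R)$, and
\begin{equation}\label{eqn-HFD}
\tilde H_n'=\sqrt{\frac n2}\,\tilde H_{n-1}-\sqrt{\frac{n+1}2}\,\tilde H_{n+1},
\end{equation}
with $\tilde H_{-1}=0$; see \cite{STW:11}. Write $\hat v_m=\int v\tilde H_m\,dx$. Following \cite{WSL:26}, we denote by $H^s(\R)$ the space of $v\in L^2(\R)$ for which
\begin{equation}\label{eqn-norm}
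\|v\|_s^2:=\sum_{m=0}^\infty(m+1)^s|\hat v_m|^2
\end{equation}
is finite. We set $\|v\|_s=\infty$ for all other $v$.

\subsection{An error estimate of kernel density estimators}

Let $X^1,\dots,X^{N_p}$ be i.i.d.\ with density $p$. A kernel is a real function $\kappa\in L^1(\R)$ with $\int\kappa\,dy=1$; it may change sign. For $\epsilon>0$, put $\kappa_\epsilon(y)=\epsilon^{-1}\kappa(y/\epsilon)$ and
\begin{equation}\label{eqn-kernel}
p^{N_p,\epsilon}(x):=\frac1{N_p}\sum_{i=1}^{N_p}\kappa_\epsilon(x-X^i).
\end{equation}
For the first error estimate we require
\begin{equation}\label{eqn-moments}
\begin{gathered}
\kappa\in L^2(\R),\qquad\mu_s:=\int|y|^s|\kappa(y)|\,dy<\infty,\\
\int y^j\kappa(y)\,dy=0\quad\text{for all integers }1\le j<s.
\end{gathered}
\end{equation}
For integer $s$, these are the kernel conditions of \cite{WSL:26}.

Let $\F v(\xi)=\int e^{\mathrm i\xi y}v(y)\,dy$ be the Fourier transform. For real $s\ge1$ we define
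\[
\|p^{(s)}\|_{L^2}^2:=\frac1{2\pi}\int|\xi|^{2s}|\F p(\xi)|^2d\xi.
\]
For integer $s$ this is the usual norm of the $s$-th derivative. It is then finite under the hypothesis $p\in H^s(\R)$ of \cite{WSL:26}, since by \eqref{eqn-HFD} differentiation maps $H^r(\R)$ into $H^{r-1}(\R)$ for $r\ge1$.

We measure the error of \eqref{eqn-kernel} against one test function at a time, through
\[
D(\varphi):=\int\varphi\,(p^{N_p,\epsilon}-p)\,dy.
\]

\begin{lemma}[Error of integrals]\label{lem-1}
Let $s\ge1$ and $\|p^{(s)}\|_{L^2}<\infty$, and let $\kappa$ satisfy \eqref{eqn-moments}. Then for all $\varphi\in L^2(\R)$, $x\in\R$, $N_p\ge1$ and $\epsilon>0$,
\begin{align}
\E|D(\varphi)|&\le C\|\varphi\|_{L^2}\big(\epsilon^s+N_p^{-1/2}\big),\label{eqn-D1}\\
\E|D(\mathbf 1_{(-\infty,x]})|&\le C\big(\epsilon^s+N_p^{-1/2}\big),\label{eqn-D2}
\end{align}
where $C$ depends only on $\|\kappa\|_{L^1}$, $\mu_s$ and $\|p^{(s)}\|_{L^2}$.
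\end{lemma}

A complete proof is given in the appendix.

\section{Hermite-Galerkin approximation and error estimates}\label{sec-3}

\subsection{Hermite-Galerkin method}

We recall the scheme of \cite{WSL:26}. Suppose that $hp^{N_p,\epsilon}\in L^1(\R)$, so that $\hat h^{N_p}:=\int hp^{N_p,\epsilon}dy$ is defined. The BVP \eqref{eqn-BVP} with $p^{N_p,\epsilon}$ and $\hat h^{N_p}$ in place of $p$ and $\hat h$ has the solution
\begin{equation}\label{eqn-fN}
f_{N_p}(x)=-\int_{-\infty}^x(h-\hat h^{N_p})\,p^{N_p,\epsilon}\,dy.
\end{equation}
This function is bounded and has an integrable derivative. In particular, all the numbers
\[
b_l:=\int f_{N_p}'\tilde H_l\,dy=-\int(h-\hat h^{N_p})\,p^{N_p,\epsilon}\tilde H_l\,dy
\]
are well defined.

The approximation $f_{N_p,M}=\sum_{m=0}^Ma_m\tilde H_m$ is determined by
\begin{equation}\label{eqn-Galerkin}
\int f_{N_p,M}'\tilde H_l\,dy=b_l,\qquad l=1,\dots,M+1.
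\end{equation}
By \eqref{eqn-HFD}, these equations read
\[
\sqrt{\frac{l+1}2}\,a_{l+1}-\sqrt{\frac l2}\,a_{l-1}=b_l,\qquad a_{M+1}=a_{M+2}=0.
\]
They give $a_M,\dots,a_0$ uniquely, in that order, and this is the backward recursion used in Section IV-C of \cite{WSL:26}. That paper also lists the equation for $l=0$, which makes the system overdetermined. We do not need it. Whenever the larger system has a solution, it is the one defined by \eqref{eqn-Galerkin}.

\subsection{Error estimates}

\subsubsection{The error from the kernel density estimator}

We first compare the solution $f$ of \eqref{eqn-BVP} with \eqref{eqn-fN}.

\begin{theorem}\label{thm-1}
Let $s\ge1$, and let the particles be i.i.d.\ with a density $p$ such that $\|p^{(s)}\|_{L^2}<\infty$. Let $\kappa$ satisfy \eqref{eqn-moments}, and let $h\in L^2(\R)$. Then for all $x\in\R$, $N_p\ge1$ and $\epsilon>0$,
\begin{equation}\label{eqn-thm1}
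\E|f(x)-f_{N_p}(x)|\le C\|h\|_{L^2}\big(\epsilon^s+N_p^{-1/2}\big),
\end{equation}
where $C$ depends only on $\|\kappa\|_{L^1}$, $\mu_s$ and $\|p^{(s)}\|_{L^2}$. In particular, \eqref{eqn-old1} holds whenever $\epsilon=\O(N_p^{-1/(2s+1)})$.
\end{theorem}

\begin{proof}
Let $\chi=\mathbf 1_{(-\infty,x]}$. Subtracting $f(x)=-\int\chi(h-\hat h)p\,dy$ from \eqref{eqn-fN} and using $\hat h^{N_p}=\hat h+D(h)$, we get
\begin{equation*}
f_{N_p}(x)-f(x)=D(h)\int\chi\,p^{N_p,\epsilon}dy+\hat hD(\chi)-D(h\chi).
\end{equation*}
Both coefficients have deterministic bounds:
\[
\Big|\int\chi\,p^{N_p,\epsilon}dy\Big|\le\|\kappa\|_{L^1},\qquad|\hat h|\le\|p\|_{L^\infty}^{1/2}\|h\|_{L^2},
\]
where $\|p\|_{L^\infty}$ is bounded in terms of $\|p^{(s)}\|_{L^2}$ by \eqref{eqn-sup}. Applying Lemma \ref{lem-1} to $h$, $\chi$ and $h\chi$ gives \eqref{eqn-thm1}. The last assertion follows since $\frac s{2s+1}<\frac12$.
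\end{proof}

\subsubsection{The error from the truncation}

The second estimate is deterministic. It needs no assumption on the law of the particles, and it does not use \eqref{eqn-moments}.

\begin{theorem}\label{thm-2}
Let $s\ge1$ and $M\ge0$. For every realization of the particles with $hp^{N_p,\epsilon}\in L^1(\R)$,
\begin{equation}\label{eqn-thm2}
\|f_{N_p,M}-f_{N_p}\|_{L^2}^2\le(M+2)^{1-s}\|f_{N_p}\|_s^2.
\end{equation}
In particular, if $hp^{N_p,\epsilon}\in L^1(\R)$ almost surely, then \eqref{eqn-old2} holds for all $M\ge2$ with $C=1/\log2$.
\end{theorem}

\begin{proof}
We may assume $\|f_{N_p}\|_s<\infty$. Let $e_m$ be the Hermite coefficients of $e=f_{N_p}-f_{N_p,M}$, so that $e_m=\hat f_{N_p,m}$ for $m>M$. For $0\le m\le M$, \eqref{eqn-Galerkin} says that $\int e'\tilde H_{m+1}dy=0$. Since $e$ is bounded, integration by parts leaves no boundary term, and \eqref{eqn-HFD} gives
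\begin{equation}\label{eqn-rec}
\sqrt{m+1}\,e_m=\sqrt{m+2}\,e_{m+2}.
\end{equation}
Squaring, we obtain $e_m^2=(m+2)e_{m+2}^2-me_m^2$, which telescopes:
\begin{equation}\label{eqn-tele}
\sum_{m=0}^Me_m^2=(M+1)e_{M+1}^2+(M+2)e_{M+2}^2-e_1^2.
\end{equation}
The right-hand side is at most $\sum_{m>M}me_m^2$. Adding $\sum_{m>M}e_m^2$ yields
\[
\|e\|_{L^2}^2\le\sum_{m>M}(m+1)\hat f_{N_p,m}^2\le(M+2)^{1-s}\|f_{N_p}\|_s^2.
\]
Taking expectations gives the last assertion.
\end{proof}

\section{Examples}\label{sec-4}

The two examples below are computed by hand, and neither is used in the proofs.

\subsection{Equality in the truncation estimate}

\begin{example}\label{ex-1}
Let $M$ be odd and let $\kappa$ be Gaussian. Fix the particle positions and take $h=-\tilde H_{M+1}'/p^{N_p,\epsilon}$. Then $\hat h^{N_p}=0$ and $f_{N_p}=\tilde H_{M+1}$. Hence $e_{M+1}=1$ and $e_m=0$ for $m\ge M+2$, and \eqref{eqn-rec} gives $e_M=e_{M-2}=\dots=e_1=0$. By \eqref{eqn-tele},
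\[
\|e\|_{L^2}^2=M+2=(M+2)^{1-s}\|f_{N_p}\|_s^2.
\]
Thus neither the constant nor the exponent in the deterministic inequality \eqref{eqn-thm2} can be improved.
\end{example}

\subsection{The moment condition for fractional regularity}

In \cite{WSL:26} the moments of the kernel are required to vanish up to order $\lfloor s-1\rfloor$. The use of $p^{(s)}$ and $(s-1)!$ there indicates that $s$ is meant to be an integer, and in that case the requirement agrees with \eqref{eqn-moments}. For fractional $s$, \eqref{eqn-moments} asks for one more vanishing moment. Without it, \eqref{eqn-old1} can fail.

\begin{example}\label{ex-2}
Let $2<s<3$, let $p$ and $\kappa$ both be the standard Gaussian density, and let $h(y)=ye^{-y^2}$. Then $p\in H^s(\R)$, and the moment of $\kappa$ of order $\lfloor s-1\rfloor=1$ vanishes. The mean of $p^{N_p,\epsilon}$ is the centered Gaussian density of variance $1+\epsilon^2$. By symmetry $\hat h=\E\hat h^{N_p}=0$, so $\E|\hat h^{N_p}|=\O(N_p^{-1/2})$ by \eqref{eqn-var}. Now \eqref{eqn-fN} gives
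\[
\E f_{N_p}(0)-f(0)=\gamma(1+\epsilon^2)-\gamma(1)+\O(N_p^{-1/2}),
\]
where
\[
\gamma(v)=\int_0^\infty ye^{-y^2}\frac{e^{-y^2/(2v)}}{\sqrt{2\pi v}}\,dy=\frac{\sqrt v}{\sqrt{2\pi}\,(2v+1)}.
\]
We have $\gamma'(1)=-\gamma(1)/6\ne0$. For $\epsilon=N_p^{-1/(2s+1)}$, the bias therefore has exact order $N_p^{-2/(2s+1)}$, which is not $\O(N_p^{-s/(2s+1)})$.
\end{example}

\section{Conclusions and future works}\label{sec-5}

The two error estimates of \cite{WSL:26} follow from a bias-variance computation for sample means and from the telescoping identity \eqref{eqn-tele}. Under the hypotheses of Theorems \ref{thm-1} and \ref{thm-2}, the same arguments show that the kernel error is $\O(N_p^{-1/2})$ once $\epsilon\le N_p^{-1/(2s)}$, and that the truncation bound needs no logarithm.

Two questions are not addressed here. An estimate for the gain $K=f/p$ itself requires control of the denominator. An estimate along the trajectory of the filter must also account for the dependence among the particles.

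\begin{thebibliography}{99}

\bibitem{YMM:13} T. Yang, P. Mehta, and S. Meyn, ``Feedback particle filter,'' \emph{IEEE Transactions on Automatic Control}, vol. 58, no. 10, pp. 2465--2480, 2013.

\bibitem{YLMM:16} T. Yang, R. Laugesen, P. Mehta, and S. Meyn, ``Multivariable feedback particle filter,'' \emph{Automatica}, vol. 71, pp. 10--23, 2016.

\bibitem{TM:16} A. Taghvaei and P. Mehta, ``Gain function approximation in the feedback particle filter,'' in \emph{Proc. IEEE Conference on Decision and Control}, pp. 5446--5452, 2016.

\bibitem{TMM:20} A. Taghvaei, P. Mehta, and S. Meyn, ``Diffusion map-based algorithm for gain function approximation in the feedback particle filter,'' \emph{SIAM/ASA Journal on Uncertainty Quantification}, vol. 8, no. 3, pp. 1090--1117, 2020.

\bibitem{WML:25} R. Wang, H. Miao, and X. Luo, ``A decomposition approach for the gain function in the feedback particle filter,'' in \emph{Proc. IEEE Conference on Decision and Control}, pp. 2378--2384, 2025.

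\bibitem{WL:25} R. Wang and X. Luo, ``A decomposition method in the multivariate feedback particle filter via tensor product Hermite polynomials,'' arXiv:2511.01227v1, 2025.

\bibitem{YL:26} J. You and X. Luo, ``The multivariate feedback particle filter for state-dependent multiplicative noises and its application to attitude and pose estimations,'' arXiv:2611.22518, 2026.

\bibitem{WSL:26} R. Wang, P. Sun, and X. Luo, ``Error estimates of the gain approximation by Hermite-Galerkin method in feedback particle filter,'' arXiv:2604.02735, 2026.

\bibitem{T:09} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{DG:85} L. Devroye and L. Gy\"orfi, \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley, 1985.

\bibitem{LY:13} X. Luo and S. S.-T. Yau, ``Hermite spectral method with hyperbolic cross approximations to high-dimensional parabolic PDEs,'' \emph{SIAM Journal on Numerical Analysis}, vol. 51, no. 6, pp. 3186--3212, 2013.

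\bibitem{GM:92} L. Goldstein and K. Messer, ``Optimal plug-in estimators for nonparametric functional estimation,'' \emph{Annals of Statistics}, vol. 20, no. 3, pp. 1306--1328, 1992.

\bibitem{BR:03} P. J. Bickel and Y. Ritov, ``Nonparametric estimators which can be `plugged-in','' \emph{Annals of Statistics}, vol. 31, pp. 1033--1053, 2003.

\bibitem{GN:08} E. Gin\'e and R. Nickl, ``Uniform central limit theorems for kernel density estimators,'' \emph{Probability Theory and Related Fields}, vol. 141, pp. 333--387, 2008.

\bibitem{FS:97} G. B. Folland and A. Sitaram, ``The uncertainty principle: a mathematical survey,'' \emph{Journal of Fourier Analysis and Applications}, vol. 3, pp. 207--238, 1997.

\bibitem{STW:11} J. Shen, T. Tang, and L. Wang, \emph{Spectral Methods: Algorithms, Analysis and Applications}. Springer, 2011.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-1}]
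Let $0\le r\le s-1$. For $|\xi|\le1$ use $|\F p|\le1$. For $|\xi|>1$ use $|\xi|^r\le|\xi|^{-1}|\xi|^s$ and the Cauchy-Schwarz inequality. This gives
\begin{equation}\label{eqn-Lambda}
\int|\xi|^r|\F p|\,d\xi\le\Lambda:=2+2\sqrt\pi\,\|p^{(s)}\|_{L^2}.
\end{equation}
With $r=0$, Fourier inversion yields
\begin{equation}\label{eqn-sup}
\|p\|_{L^\infty}\le\Lambda/(2\pi),
\end{equation}
and in particular $p\in L^2(\R)$. Now let $\varphi\in L^2(\R)$.

\textbf{Variance term.}
The integral $\int\varphi\,p^{N_p,\epsilon}dy$ is the average of the i.i.d.\ variables $\psi(X^i)$, where $\psi(z)=\int\varphi(y)\kappa_\epsilon(y-z)\,dy$. Hence $\operatorname{Var}D(\varphi)\le N_p^{-1}\int\psi^2p\,dz$. By Young's convolution inequality in $L^2$ and in $L^\infty$,
\begin{equation}\label{eqn-var}
\operatorname{Var}D(\varphi)\le\frac{\|\kappa\|_{L^1}^2}{N_p}\min\big\{\|p\|_{L^\infty}\|\varphi\|_{L^2}^2,\|\varphi\|_{L^\infty}^2\big\}.
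\end{equation}

\textbf{Bias term.}
Let $k$ be the integer with $k<s\le k+1$. For real $t$, Taylor's formula gives
\[
\Big|e^{\mathrm it}-\sum_{j=0}^k\frac{(\mathrm it)^j}{j!}\Big|\le2\min\{|t|^k,|t|^{k+1}\}\le2|t|^s.
\]
Put $t=\epsilon\xi y$ and integrate against $\kappa(y)$. By \eqref{eqn-moments}, we find $|\F\kappa_\epsilon(\xi)-1|\le2\mu_s|\epsilon\xi|^s$. Since $\E D(\varphi)=\int\varphi\,(\kappa_\epsilon*p-p)\,dy$, Plancherel's theorem gives
\begin{equation}\label{eqn-bias}
|\E D(\varphi)|\le\frac{\mu_s\epsilon^s}\pi\int|\F\varphi|\,|\xi|^s|\F p|\,d\xi.
\end{equation}

We combine the two terms through $\E|D|\le|\E D|+(\operatorname{Var}D)^{1/2}$. By Cauchy-Schwarz, the integral in \eqref{eqn-bias} is at most $2\pi\|\varphi\|_{L^2}\|p^{(s)}\|_{L^2}$, which proves \eqref{eqn-D1}. For $\varphi=\mathbf 1_{(a,x]}$ we have $\|\varphi\|_{L^\infty}=1$ and $|\F\varphi(\xi)|\le2/|\xi|$, so the same integral is at most $2\Lambda$ by \eqref{eqn-Lambda} with $r=s-1$. Thus $\E|D(\mathbf 1_{(a,x]})|\le C(\epsilon^s+N_p^{-1/2})$ uniformly in $a<x$. Since $p^{N_p,\epsilon}-p\in L^1(\R)$, letting $a\to-\infty$ and applying Fatou's lemma proves \eqref{eqn-D2}.
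\end{proof}

\end{document}
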